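# Group-Sparse Transfer of Word Embeddings from Co-occurrence Counts: Linear in the Sparsity, Free of the Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhao, Bastani and Bastani bounded the error of transferring $r$-dimensional embeddings of $d$ words to a domain in which only $s$ words change. Their theorem needs a compatibility condition and a target sample of order $s^2\log d$. We show that for co-occurrence counts, the application behind their theorem, a target sample of order $s+r$ suffices, up to a conditioning factor. The bound contains no $d$ and no logarithm. It holds for arbitrary word frequencies, without compatibility, incoherence or a bound on the shift. For $s\ge r$ we prove a matching lower bound, which determines the minimax risk up to universal constants for all source and target sample sizes. A polynomial-time algorithm attains the same dependence on $s$, $d$ and both sample sizes.

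## 1. Introduction

Word embeddings are often trained on a large general corpus and then used in a specialized domain, where text is scarce and a few words mean something else. Xu et al. (2021a) turned this into a statistical problem. The source (*proxy*) embeddings $U_p\in\mathbb R^{d\times r}$ and the target (*gold*) embeddings $U_g$ differ in at most $s$ rows, and one observes noisy measurements of $U_pU_p^T$ and $U_gU_g^T$. Their main theorem bounds the $\ell_{2,1}$ error of a two-stage group lasso by

$$\mathcal O\left(\sqrt{\frac{\sigma_g^2s^2\log d}{n_g}}+\sqrt{\frac{\sigma_p^2s^2d^2}{n_p}}\right).$$

It assumes independent subgaussian noise and a quadratic compatibility condition.

For word embeddings the measurements are co-occurrence counts, and there the theorem has three weaknesses. Counts from one text are dependent. Their variances are very unequal, which a single subgaussian parameter ignores. Finally, the compatibility condition fails once the changed words make up one eighth of the gold text (Section 4.2).

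We remove all three. Given $N_g$ gold passages and $N_p$ proxy passages, each possibly as short as one word pair, our estimator has error at most a universal constant times

$$K\left(\sqrt{\frac{s+r}{N_g}}+\sqrt{\frac d{N_p}}\right).$$

The condition number $K$ never exceeds the inverse singular value hidden in the earlier bound, and it can be smaller by a factor of order $\sqrt d$. The gold sample size thus falls from quadratic to linear in $s$, and not knowing which words changed costs no logarithm. We prove that the rate is optimal when $s\ge r$, and we give an efficient algorithm that loses only a power of $K$.

The reason $d$ disappears is that the sets of at most $s$ words form a class of VC dimension $s$, however large the vocabulary. We therefore compare a candidate with the gold counts only through tests built from such sets and from halfspaces in the proxy embedding. The main technical step shows that these tests determine the embeddings in $\ell_{2,1}$ norm, with the proxy error entering additively.

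**Related work.** The closest results are those of Xu et al. (2021a), who build on Bastani (2020). Their extended version (Xu et al., 2021b) treats local minima and a resampled count model with independent entries. Its sample complexity remains quadratic in $s$.

Chen et al. (2026) study transfer for low-rank plus sparse matrices, including Markov frequency matrices. They assume incoherence, and pay the ambient dimension for each new direction and a logarithm for each edited entry. Pethkar et al. (2026) obtain vocabulary-free bounds in a different model, where new tokens are sparse mixtures of old ones. Sparse differences between distributions, without low-rank structure, appear in Diakonikolas et al. (2017) and Huang et al. (2022). Low-rank distributions in a single domain are studied by Huang et al. (2018), Jain & Orlitsky (2020), Chhor et al. (2024) and Tang et al. (2026). There the sample size must grow with the vocabulary.

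Several of our tools are borrowed. The estimator is a minimum distance estimator in the sense of Yatracos (1985). Grothendieck's inequality and factorization were applied to sparse counts by Guédon & Vershynin (2016), Le et al. (2017) and Jain & Orlitsky (2020). Our Lemma 2 is a subspace version of that factorization, with a change of density in the spirit of Lewis (1978). Lemma 1 is an operator-norm relative of the Procrustes lemma in Ge et al. (2017). The sine expansion in Lemma 3 comes from proofs of Grothendieck's inequality (see Alon & Naor, 2006). The efficient algorithm uses reweighted spectral truncation, similar to that of Jain & Orlitsky (2020). It also uses random outlier-free subsets (Fischler & Bolles, 1981), the sampling argument of Cohen et al. (2015), and the Nyström formula.

## 2. Problem Formulation

**Notation.** We write $Z^i$ for row $i$ of $Z$, and $Z_S$ for $Z$ with the rows outside $S$ set to zero. The sum and the maximum of the row norms are $\|Z\|_{2,1}$ and $\|Z\|_{2,\infty}$. The operator norm is $\|Z\|$, the singular values are $\sigma_j(Z)$, and $|Z|_1=\sum_{ij}|Z_{ij}|$. For a positive vector $w$, let $W=\operatorname{diag}(w)$. The letters $C,c$ denote positive universal constants.

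**Transfer learning.** Let $U_p,U_g\in\mathbb R^{d\times r}$, with $r<d$, agree outside an unknown set $J$ of at most $s$ rows, where $1\le s\le d$. In each domain we observe a symmetric matrix

$$\widehat\Theta=\Theta+E,\qquad \Theta=UU^T.$$

**Definition 1.** *The error of $V$ is $\ell(V,U)=\min_R\|V-UR\|_{2,1}$, the minimum being over orthogonal $R$.*

This is a pseudometric. Xu et al. (2021a) state their theorem for the rotation that minimizes the Frobenius distance. Their proof bounds $\|\widehat U_g-U_gR\|_{2,1}$ for the rotation inherited from the first stage, so the quantity it controls is Definition 1. We make no claim about the Frobenius-aligned version.

**Definition 2.** *The condition number of $U$ is $K(U)=\min\{\|F\|_{2,\infty}:U^TF=I_r\}$, or $\infty$ if $\operatorname{rank}U<r$.*

Taking $F=U(U^TU)^{-1}$ shows $K(U)\le1/\sigma_r(U)$. Splitting a row into nonnegative multiples that sum to it leaves $K(U)$ unchanged, so refining the vocabulary does not affect $K$. Throughout, $K\ge\max\{K(U_p),K(U_g)\}$ and

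$$\psi(x)=\min\{Kx,\sqrt{rx}\},\qquad \psi(0)=0.$$

The function $\psi$ is increasing and concave. We allow $K=\infty$.

**Noise.** For probabilistic statements the two domains are independent. In each, $E=\sum_t(Y_t-\mathbb EY_t)$ for finitely many independent, square-integrable symmetric matrices $Y_t$. Put $Q_{ij}=\sum_t|Y_t|_1|Y_{t,ij}|$. Let $q$ be the sum of all entries of $Q$, and $q_s$ the sum of its $s$ largest row sums. Define

$$v^2=\mathbb Eq=\sum_t\mathbb E|Y_t|_1^2,\qquad m=\mathbb Eq_s/v^2\in(0,1].$$

Thus $v$ is the total noise level, and $m$ is the share carried by the $s$ noisiest words. The model includes independent entrywise noise with arbitrary finite variances. Through least squares it also includes any injective sensing operator with such noise. It does not include fixed compressive operators.

**Application to word embeddings.** In the *text model*, a corpus consists of $N$ i.i.d. passages. Passage $t$ yields a symmetric nonnegative co-occurrence table $T_t$ with entries summing to one and mean $\Theta$. Any window and any dependence within a passage are allowed. We observe $\widehat\Theta=\sum_tT_t/N$. With $Y_t=T_t/N$ we get $v^2=1/N$, and $m$ is the expected share of the corpus taken by its $s$ most frequent words. The *pair model* is the case where each passage is one pair $(i,j)$ drawn from $\Theta$.

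In the *resampled model* of Xu et al. (2021b), each entry is observed through $N$ independent Bernoulli$(\Theta_{ij})$ variables. After symmetrizing, this also has $v^2=1/N$.

Let $\pi=\Theta\mathbf 1$ be the word frequencies. In all three models,

$$\|U\|_{2,1}\le\sqrt r\le K(U),\qquad \|U^i\|\le K(U)\pi_i.\tag{1}$$

Indeed, $\sum_{\pi_i>0}\|U^i\|^2/\pi_i$ is the trace of a stochastic matrix of rank at most $r$, so Cauchy–Schwarz gives the first inequality. The other two follow from $r=\langle U,F\rangle$ and $U=\Theta F$.

## 3. Naïve Estimators

All our estimators test the residual against matrices of cosine similarities.

**Definition 3.** *For a subspace $\mathcal L\subseteq\mathbb R^d$ containing $\mathbf 1$, let*

$$\|Z\|_{\mathcal L}=\sup_{X,X'}\sum_{i,j}Z_{ij}\frac{\langle X^i,X'^j\rangle}{\|X^i\|\,\|X'^j\|}.$$

*Here $X,X'$ have any common number of columns, all in $\mathcal L$, and no zero rows. For $\mathcal L=\mathbb R^d$ we write $\|Z\|_G$.*

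We have $\|Z\|_{\mathcal L}\le\|Z\|_G\le|Z|_1$. In $\|\cdot\|_G$ the unit vectors can be replaced by vectors of norm at most one. Hence zeroing rows or columns does not increase it.

### 3.1. Gold Estimator

Let $\widehat U_g^{\,0}$ minimize $\|\widehat\Theta_g-VV^T\|_G$ over $V\in\mathbb R^{d\times r}$.

**Theorem 1.** $\mathbb E\,\ell(\widehat U_g^{\,0},U_g)\le C\psi(v_g\sqrt d)$.

### 3.2. Proxy Estimator

Let $\widehat U_p$ minimize $\|\widehat\Theta_p-VV^T\|_G$ over $V\in\mathbb R^{d\times r}$.

**Theorem 2.** $\mathbb E\,\ell(\widehat U_p,U_g)\le\|U_g-U_p\|_{2,1}+C\psi(v_p\sqrt d)$.

The first bound needs of order $d$ gold passages, and the second retains the bias. Both are proved in Appendix B.

## 4. Group Sparse Transfer Learning

### 4.1. Estimation Procedure

First compute $\widehat U_p$. For $S\subseteq[d]$, let $\mathcal L_S$ be the span of $\mathbf 1$, the columns of $\widehat U_p$, and the coordinate vectors $e_i$ with $i\in S$. Let $Z^{[S]}$ be $Z$ with its $S^c\times S^c$ block set to zero, and define

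$$\|Z\|_{(s)}=\max_{|S|\le2s}\|Z^{[S]}\|_{\mathcal L_S}.$$

The joint estimator $\widehat U_g$ is given by

$$(\widetilde U_p,\widehat U_g)\in\arg\min\ \|\widehat\Theta_p-V_pV_p^T\|_G+\|\widehat\Theta_g-V_gV_g^T\|_{(s)},\tag{2}$$

over pairs $V_p,V_g\in\mathbb R^{d\times r}$ that differ in at most $s$ rows. Both norms dominate the absolute diagonal entries, so the minimum is attained. The only inputs besides the data are $r$ and $s$.

### 4.2. Replacing the Quadratic Compatibility Condition

For a sensing operator $\mathcal A_g$, Xu et al. (2021a) assume that some $\kappa>0$ satisfies

$$\frac s{n_g}\big\|\mathcal A_g\big((U_g+\Delta)(U_g+\Delta)^T-\Theta_g\big)\big\|^2\ge\kappa\|\Delta_J\|_{2,1}^2\quad\text{if }\|\Delta_{J^c}\|_{2,1}\le7\|\Delta_J\|_{2,1}.\tag{3}$$

For counts, $x=U_g^T\mathbf 1$ is a unit vector with $U_gx=\pi_g$. The reflection $\Delta=-2U_gxx^T$ makes the left side zero and has $\|\Delta^i\|=2\pi_{g,i}$. So (3) fails whenever $\sum_{i\in J}\pi_{g,i}\ge1/8$. We use instead an inequality that always holds.

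**Proposition 1.** *Let $U,V,U_0,V_0\in\mathbb R^{d\times r}$ with $K(U)\le K$. Suppose the columns of $U_0$ and $V_0$ lie in a subspace $\mathcal L\ni\mathbf 1$. Then*

$$\ell(V,U)\le C\Big(\psi\big(\|VV^T-UU^T\|_{\mathcal L}\big)+\|U-U_0\|_{2,1}+\|V-V_0\|_{2,1}\Big).$$

### 4.3. Main Result

**Theorem 3.** *The estimator (2) satisfies the following.*

*(a) For every realization of the noise, $\ell(\widehat U_g,U_g)\le C\psi(\|E_g\|_{(s)}+\|E_p\|_G)$.*

*(b) Under the noise model of Section 2,*

$$\mathbb E\,\ell(\widehat U_g,U_g)\le C\psi\Big(v_g\sqrt{(s+r)\,m_g\log(e/m_g)}+v_p\sqrt d\Big).$$

*The factor $m_g\log(e/m_g)$ is at most one.*

*(c) In the text model, with probability at least $1-\delta$,*

$$\ell(\widehat U_g,U_g)\le C\psi\left(\sqrt{\frac{s+r+\log(2/\delta)}{N_g}}+\sqrt{\frac{d+\log(2/\delta)}{N_p}}\right).$$

The proof is in Appendix B, which also obtains (c) without knowledge of $s$.

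Table 1 compares the bounds in the resampled model, where the noise assumptions of both analyses hold. The earlier bounds are evaluated in Appendix A. Since $K$ can be taken of order at most $1/\sigma_r$, the gold term improves by a factor of order at least $\sqrt s$. If all words are about equally frequent, then $\sigma_r^2\le\max_i\pi_i\asymp1/d$. For bounded $K$ the gain is then at least of order $\sqrt{sd}$.

*Table 1. Bounds for counts, with $s\ge r$ and $\sigma_r\asymp\sigma_r(U_p)\asymp\sigma_r(U_g)$.*

| Estimator | The bound of Xu et al. (2021a) is at least of order | This paper |
|---|---|---|
| Joint | $\dfrac{s}{\sigma_r\sqrt{N_g}}+\dfrac{d}{\sigma_r\sqrt{N_p\log d}}$ | $K\sqrt{\dfrac s{N_g}}+K\sqrt{\dfrac d{N_p}}$ |
| Gold | $\dfrac{d}{\sigma_r\sqrt{N_g\log d}}$ | $K\sqrt{\dfrac d{N_g}}$ |

Part (b) also explains where $s^2\log d$ comes from. Suppose the entries have independent centered errors $\epsilon_{ij}$ with $\mathbb E\epsilon_{ij}^4\le\sigma^4$, and take $Y_{ij}=\epsilon_{ij}(e_ie_j^T+e_je_i^T)/2$. Then $v^2\le d^2\sigma^2$. Also $\mathbb Eq_s\le2sd\sigma^2$, because $\mathbb E\max_i\sum_j\epsilon_{ij}^2\le d\sigma^2+(d^2\sigma^4)^{1/2}$. The function $a\log(eb/a)$ increases in both arguments for $a\le b$, so

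$$\mathbb E\,\ell(\widehat U_g,U_g)\le CK\sqrt d\Big(\sigma_g\sqrt{s(s+r)\log(ed/s)}+\sigma_pd\Big).$$

For incoherent embeddings of fixed rank, $K\sqrt d=\mathcal O(1/\sigma_r)$. We then recover the earlier gold rate for entrywise observations, in expectation, from four moments. That rate is the case $m\asymp s/d$ of evenly spread noise.

### 4.4. Optimality

**Theorem 4.** *Let $2\le r\le s\le d/20$, $8\sqrt r\le K\le\infty$ and $N_g,N_p\ge1$. In the pair model, consider all $(U_p,U_g)$ that differ in at most $s$ rows and have condition numbers at most $K$. Up to universal constants,*

$$\inf_{\widehat U}\sup_{U_p,U_g}\mathbb E\,\ell(\widehat U,U_g)\asymp\min\{K\varepsilon,\sqrt{r\varepsilon},\sqrt r\},\qquad\varepsilon=\sqrt{\frac s{N_g}}+\sqrt{\frac d{N_g+N_p}}.$$

The proof is in Appendix C. It also shows that the factor $m_g\log(e/m_g)$ in Theorem 3(b) is sharp.

### 4.5. A Polynomial-Time Estimator

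We do not know how to solve (2) efficiently. A different procedure loses only a power of $K$.

**Theorem 5.** *In the text model, there is a randomized algorithm that takes $r$, $s$ and a finite bound $K$ as inputs, and with probability at least $0.9$ returns $\widehat U$ with*

$$\ell(\widehat U,U_g)\le CK^C\left(\sqrt{\frac s{N_g}}+\sqrt{\frac d{N_p}}\right).$$

*It uses arithmetic operations, eigendecompositions, and linear and second-order cone programs. Their number and size are polynomial in $d,N_g,N_p$.*

The algorithm and its analysis are in Appendix D.

## 5. Conclusion

For co-occurrence counts, the gold sample size needed for group-sparse transfer is linear in the number of changed words and independent of the vocabulary. This holds for all word frequencies and without a compatibility condition. We have not determined the sharp dependence on $r$ when $s<r$, or the best power of $K$ attainable in polynomial time. Our results do not replace those of Xu et al. for fixed compressive sensing operators.

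## References

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

Bastani, H. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 2020.

Chen, E., Chai, J., Liu, X., and Yan, Y. Transfer denoising of low-rank plus sparse matrices under ambient and rank growth. arXiv:2601.21873, 2026.

Chhor, J., Klopp, O., and Tsybakov, A. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Diakonikolas, I., Kane, D., and Nikishkin, V. Near-optimal closeness testing of discrete histogram distributions. arXiv:1703.01913, 2017.

Fischler, M. and Bolles, R. Random sample consensus. *Comm. ACM*, 1981.

Ge, R., Jin, C., and Zheng, Y. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.

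Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

Huang, Q., Kakade, S., Kong, W., and Valiant, G. Recovering structured probability matrices. *ITCS*, 2018.

Huang, X., Lee, D., Dobriban, E., and Hassani, H. Collaborative learning of discrete distributions under heterogeneity and communication constraints. *NeurIPS*, 2022.

Jain, A. and Orlitsky, A. Linear-sample learning of low-rank distributions. arXiv:2010.00064, 2020.

Le, C., Levina, E., and Vershynin, R. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.

Lewis, D. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

Lindenstrauss, J. and Tzafriri, L. *Classical Banach Spaces I*. Springer, 1977.

Massart, P. *Concentration Inequalities and Model Selection*. Springer, 2007.

Pethkar, K., Xiong, Z., Shang, Z., and Li, Y. Memory as a Markov matrix: Sample efficient knowledge expansion via token-to-dictionary mapping. arXiv:2605.04308, 2026.

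Tang, R., Chhor, J., Klopp, O., Tsybakov, A., and Zhang, A. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Xu, K., Zhao, X., Bastani, H., and Bastani, O. Group-sparse matrix factorization for transfer learning of word embeddings. *ICML*, 2021a.

Xu, K., Zhao, X., Bastani, H., and Bastani, O. Extended version of the above, with later revisions. arXiv:2104.08928, 2021b.

Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A. Discussion of the Earlier Bound

We evaluate the explicit bound of Xu et al. (2021a, Theorem 6 and Appendix E) in the resampled model. Assume $|J|=s$ and that no word pair has probability above $1/2$.

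Each domain has $n=d^2N$ measurements, and $\|\mathcal A(Z)\|^2/n=\|Z\|_F^2/d^2$. Their bound and their choice of $\lambda$ become

$$\frac{16\lambda s}\kappa+\frac{128\lambda d^2}{\sigma_r(U_p)},\qquad\lambda\ge c\max\left\{\frac{\sigma_g\sigma_1(U_g)\sqrt{\log d}}{d^2\sqrt{N_g}},\ \frac{\sigma_p}{d\sqrt{N_p}}\right\}.$$

Some entry of $\Theta$ is at least $d^{-2}$, and its Bernoulli noise is at least $1/2$ with that probability. The subgaussian tail bound therefore forces $\sigma_g^2,\sigma_p^2\ge1/(16\log d)$.

Next, put $\Delta=t\mathbf 1_Jx^T$ in (3), where $x$ is the last right singular vector of $U_g$. Letting $t\to0$ gives $\kappa\le4\sigma_r^2(U_g)/d^2$. Substitution gives the first row of Table 1. The second row follows in the same way from their Theorem 4.

## B. Proofs of Proposition 1 and Theorems 1–3

We begin with a Euclidean perturbation bound. Lemma 2 then supplies weights that carry it over to the $\ell_{2,1}$ norm.

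**Lemma 1.** *Let $A,B,A_0\in\mathbb R^{d\times r}$ and $z>0$, with $\|AA^T-BB^T\|\le z$. Let $\tau^2=\sum_{j\le r}\sigma_j(A_0)^{-2}\in(0,\infty]$. Then*

$$\min_R\|B-AR\|_F\le C\big(\min\{\tau z,\sqrt{rz}\}+\|A-A_0\|_F\big).$$

*Proof.* Let $M=AA^T$ and $M'=BB^T$ have eigenpairs $(\lambda_j,a_j)$ and $(\lambda_l',b_l)$, in decreasing order. The matrices $A^TB$ and $M^{1/2}M'^{1/2}$ have the same nuclear norm, which is at least $\operatorname{tr}(M^{1/2}M'^{1/2})$. Hence

$$\min_R\|B-AR\|_F^2\le\|M^{1/2}-M'^{1/2}\|_F^2=\sum_{j,l}\Big(\sqrt{\lambda_j}-\sqrt{\lambda_l'}\Big)^2\langle a_j,b_l\rangle^2.$$

We have $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/x\}$, and

$$\sum_l(\lambda_j-\lambda_l')^2\langle a_j,b_l\rangle^2=\|(M-M')a_j\|^2\le z^2.$$

So the terms with a given $j$ sum to at most $\phi(\lambda_j)$, where $\phi(x)=z^2/\max\{z,x\}$. Likewise the terms with a given $l$ sum to at most $\phi(\lambda'_l)$, and $\phi(\lambda_l')\le2\phi(\lambda_l)$ by Weyl's inequality. Terms with $j,l>r$ vanish. The total is therefore at most $3\sum_{j\le r}\phi(\lambda_j)\le3rz$.

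Write $\sigma_j=\sigma_j(A_0)$ and suppose $\tau<\infty$. If $\sqrt{\lambda_j}\ge\sigma_j/2$, then $\phi(\lambda_j)\le4z^2/\sigma_j^2$. Otherwise

$$\phi(\lambda_j)\le z\le z^2/\sigma_j^2+\sigma_j^2/4\le z^2/\sigma_j^2+(\sigma_j-\sqrt{\lambda_j})^2.$$

Mirsky's inequality gives $\sum_j(\sigma_j-\sqrt{\lambda_j})^2\le\|A-A_0\|_F^2$. Thus $\sum_{j\le r}\phi(\lambda_j)\le4\tau^2z^2+\|A-A_0\|_F^2$. □

**Lemma 2.** *Let $\mathcal L\ni\mathbf 1$, let $Z$ be symmetric, and let $D$ have $d$ rows. Suppose $z>\|Z\|_{\mathcal L}$ and $\eta>\|D\|_{2,1}$. There are positive weights $w$ with $\sum_iw_i\le4$, and a linear projection $\Pi$ onto $\mathcal L$, such that*

$$\|W^{-1/2}\Pi Z\Pi^TW^{-1/2}\|\le2z,\qquad\|W^{-1/2}\Pi D\|_F\le\eta.$$

*Proof.* Let $\mathcal W=\{w:w_i\ge1/d,\ \sum_iw_i\le4\}$. For $w\in\mathcal W$, let $P$ be the orthogonal projector onto $W^{-1/2}\mathcal L$. With $h(x)=(|x|/z-1)_+$ applied to eigenvalues, define

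$$\bar Z=PW^{-1/2}ZW^{-1/2}P,\qquad\Omega=\frac{h(\bar Z)}{\max\{1,\operatorname{tr}h(\bar Z)\}},$$

$$\bar D=PW^{-1/2}D,\qquad\Gamma=\frac{\bar D}{\max\{\eta,\|\bar D\|_F\}}.$$

These matrices are continuous in $w$, and $\operatorname{tr}\Omega\le1$ and $\|\Gamma\|_F\le1$. The columns of $\Gamma$ lie in $W^{-1/2}\mathcal L$. So do those of $\Omega^{1/2}$, because $h(0)=0$. Put

$$\Phi(w)_i=\sqrt{d^{-2}+w_i\big(\Omega_{ii}+\|\Gamma^i\|^2\big)}.$$

By Cauchy–Schwarz, $\sum_i\Phi(w)_i\le1+\sqrt8<4$. Thus $\Phi$ maps $\mathcal W$ into itself, and Brouwer's theorem gives a fixed point $w$. Set $\Pi=W^{1/2}PW^{-1/2}$. It remains to show $\|\bar D\|_F\le\eta$ and $\|\bar Z\|\le2z$.

The fixed-point equation gives $\|W^{-1/2}\Gamma\|_{2,\infty}\le1$. Hence $\langle\Gamma,\bar D\rangle=\langle W^{-1/2}\Gamma,D\rangle<\eta$. If $\|\bar D\|_F\ge\eta$, the left side would equal $\|\bar D\|_F$, a contradiction.

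Let $O=\operatorname{sgn}(\bar Z)$, with $\operatorname{sgn}0=1$. This is a symmetric orthogonal matrix that commutes with $\Omega$. Put $B=[W^{1/2}\Gamma,\ \mathbf 1/d]$ and

$$X=[W^{1/2}\Omega^{1/2},\ B,\ 0],\qquad X'=[W^{1/2}\Omega^{1/2}O,\ 0,\ B].$$

Both have columns in $\mathcal L$ and row norms $w_i$. Their cosine matrix is $W^{-1/2}\Omega OW^{-1/2}$. Therefore

$$z>\|Z\|_{\mathcal L}\ge\operatorname{tr}(\Omega O\bar Z)\ge z\operatorname{tr}\Omega.$$

The last step holds because $\Omega$ is supported on eigenvectors of $\bar Z$ whose eigenvalues exceed $z$ in absolute value. So $\operatorname{tr}\Omega<1$. This forces $\operatorname{tr}h(\bar Z)<1$, and hence $\|\bar Z\|<2z$. □

*Proof.* (Proposition 1) Take $z>\|VV^T-UU^T\|_{\mathcal L}$ and $\eta>\|U-U_0\|_{2,1}+\|V-V_0\|_{2,1}$. Apply Lemma 2 with $Z=VV^T-UU^T$ and $D=[U-U_0,\ V-V_0]$.

Cauchy–Schwarz gives $\|\Pi D\|_{2,1}\le2\eta$. Since $(I-\Pi)[U,V]=(I-\Pi)D$, both $\|U-\Pi U\|_{2,1}$ and $\|V-\Pi V\|_{2,1}$ are at most $3\eta$.

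Enlarge the weights to $w_i'=w_i+\|(U-\Pi U)^i\|/(3\eta)$, so that $\sum_iw_i'\le5$. Put

$$A=W'^{-1/2}\Pi U,\qquad B=W'^{-1/2}\Pi V,\qquad A_0=W'^{-1/2}U.$$

Then $\|AA^T-BB^T\|\le2z$ and $\|A-A_0\|_F\le3\eta$.

If $F$ attains $K(U)$, then $(W'^{1/2}F)^T$ is a left inverse of $A_0$. The pseudoinverse has the least Frobenius norm among left inverses, so $\sum_j\sigma_j(A_0)^{-2}\le5K^2$. By Cauchy–Schwarz and Lemma 1,

$$\ell(V,U)\le6\eta+\sqrt5\min_R\|B-AR\|_F\le C(\psi(z)+\eta).$$

Let $z$ and $\eta$ decrease to their lower limits. □

The next lemma bounds the noise.

**Lemma 3.** *Under the noise model of Section 2, and for fixed $\widehat U_p$,*

$$\mathbb E\|E\|_G\le Cv\sqrt d,\qquad\mathbb E\|E\|_{(s)}\le Cv\sqrt{(s+r)\,m\log(e/m)}.$$

*Proof.* Let $\mathcal H_k(\mathcal L)$ be the set of entrywise products of $k$ vectors $\operatorname{sgn}(z)$ with $z\in\mathcal L$. By Lemma 5, the cosine matrix of $X,X'$ is the entrywise sine of $\frac\pi2\Lambda$. Here $\Lambda=\mathbb E[\operatorname{sgn}(Xg)\operatorname{sgn}(X'g)^T]$ for a standard Gaussian $g$.

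The $k$-th entrywise power of $\Lambda$ is an average of matrices $xy^T$ with $x,y\in\mathcal H_k(\mathcal L)$. Expanding the sine gives

$$\|Z\|_{\mathcal L}\le\sum_{k\ge1}\frac{(\pi/2)^k}{k!}\max_{x,y\in\mathcal H_k(\mathcal L)}|x^TZy|.\tag{4}$$

In particular,

$$\|Z\|_G\le C\max_{x,y\in\{\pm1\}^d}x^TZy.\tag{5}$$

By symmetrization, at the cost of a factor 2 we may replace $E$ by $E'=\sum_t\zeta_tY_t$, with independent random signs $\zeta_t$. Condition on the $Y_t$, and assume $q>0$. For any matrix $T$, the variable $\langle E',T\rangle$ is subgaussian with variance proxy

$$\sum_t\langle Y_t,T\rangle^2\le\sum_{i,j}Q_{ij}T_{ij}^2=q\|T\|^2_{L^2(Q/q)}.$$

The maximum in (5) is over $4^d$ such variables, so its conditional mean is at most $C\sqrt{qd}$. This proves the first bound.

For the second, let $\mathcal S$ be the set of vectors in $\{0,\pm1\}^d$ with at most $2s$ nonzero entries. Vectors $x,y\in\mathcal H_k(\mathcal L_S)$ agree outside $S$ with some $x^0,y^0\in\mathcal H_k(\mathcal L_\emptyset)$. Hence

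$$x^TE'^{[S]}y=x_S^TE'y_S+x_S^TE'(y^0-y^0_S)+y_S^TE'(x^0-x^0_S).$$

For $|S|\le 2s$, its absolute value is at most $5\max_{T\in\mathcal F_k}\langle E',T\rangle$, where

$$\mathcal F_k=\{ab^T:a\in\mathcal S,\ b\in\mathcal S\cup\mathcal H_k(\mathcal L_\emptyset)\}.$$

Each element of $\mathcal S$ is a difference of two indicators of sets of size at most $2s$. These sets have VC dimension at most $2s$. The sets $\{i:z_i\ge0\}$ with $z\in\mathcal L_\emptyset$ have VC dimension at most $r+1$.

The $L^2$ distance between two products of functions bounded by one is at most the sum of the distances between their factors. So Lemma 6(a), applied to the marginal of $Q/q$, bounds the covering numbers for $u\le1$:

$$\log\mathcal N\big(\mathcal F_k,L^2(Q/q),u\big)\le C(s+kr)\log(Ck/u)\le Ck^2(s+r)\log(e/u).$$

Moreover $0\in\mathcal F_k$, and every element has squared norm at most $\min\{1,2q_s/q\}$. By Lemma 6(b), the conditional mean of the maximum over $\mathcal F_k$ is at most

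$$Ck\sqrt{(s+r)\,q_s\log(eq/q_s)}.$$

The function $(a,b)\mapsto a\log(eb/a)$ is jointly concave. By Jensen's inequality, the unconditional mean is at most $Ckv\sqrt{(s+r)m\log(e/m)}$. Summing over $k$ in (4) finishes the proof. □

*Proof.* (Theorems 1 and 2) In either domain, a minimizer $V$ satisfies $\|VV^T-\Theta\|_G\le2\|E\|_G$. Proposition 1 with $\mathcal L=\mathbb R^d$, $U_0=U$ and $V_0=V$ gives $\ell(V,U)\le C\psi(\|E\|_G)$. Now apply Lemma 3, Jensen's inequality and the triangle inequality. □

*Proof.* (Theorem 3) Let $\varepsilon=\|E_g\|_{(s)}+\|E_p\|_G$, which is the objective of (2) at the true pair. Put $Z=\widehat U_g\widehat U_g^T-\Theta_g$ and $Z_p=\widetilde U_p\widetilde U_p^T-\Theta_p$. Optimality gives

$$\|Z\|_{(s)}+\|Z_p\|_G\le2\varepsilon.$$

As in the previous proof, $\widetilde U_p$ and $\widehat U_p$ are within $C\psi(\varepsilon)$ of $U_p$ in $\ell$. So there are orthogonal $R,R'$ with

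$$\|U_p-\widehat U_pR\|_{2,1}+\|\widetilde U_p-\widehat U_pR'\|_{2,1}\le C\psi(\varepsilon).\tag{6}$$

Let $S$ consist of $J$ and the rows where $\widehat U_g$ and $\widetilde U_p$ differ. Then $|S|\le2s$, and $Z$ agrees with $Z_p$ on $S^c\times S^c$. Therefore

$$\|Z\|_{\mathcal L_S}\le\|Z\|_{(s)}+\|Z_p\|_G\le2\varepsilon.$$

Define $U_0=(U_g)_S+(\widehat U_pR)_{S^c}$ and $V_0=(\widehat U_g)_S+(\widehat U_pR')_{S^c}$. Their columns lie in $\mathcal L_S$. By (6), $\|U_g-U_0\|_{2,1}+\|\widehat U_g-V_0\|_{2,1}\le C\psi(\varepsilon)$. Proposition 1 now gives (a).

Part (b) follows from Lemma 3 and the concavity of $\psi$, since $E_g$ is independent of $\widehat U_p$.

For (c), both norms are at most $|\cdot|_1$, so replacing one passage changes them by at most $2/N$. By the bounded differences inequality, each exceeds its mean by more than $\sqrt{2\log(2/\delta)/N}$ with probability at most $\delta/2$. For the gold norm we argue conditionally on the proxy data. □

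**Unknown sparsity.** In the text model, consider the pairs $(V_p,V_g)$ that satisfy

$$\|\widehat\Theta_p-V_pV_p^T\|_G\le C\sqrt{\frac{d+\log(2/\delta)}{N_p}},\qquad\|\widehat\Theta_g-V_gV_g^T\|_{(s')}\le C\sqrt{\frac{s'+r+\log(2/\delta)}{N_g}}$$

for every $s'\in[d]$. Choose one with the fewest differing rows. Assign failure probability $\delta/2$ to the proxy constraint and $\delta2^{-s'-1}$ to the gold constraint $s'$. Then the true pair is feasible with probability at least $1-\delta$. On that event the chosen pair differs in at most $s$ rows, and the proof above yields (c).

## C. Proof of Theorem 4

*Proof.* For the upper bound, use Theorem 3 if $N_p\ge N_g$ and Theorem 1 otherwise. By (1), the zero estimator has error at most $\sqrt r$. We turn to the lower bound.

**A family of embeddings.** Let $b=\lceil r/2\rceil$. Take $k=4nb\le d$ words in $b$ blocks of size $4n$, and give the remaining words zero embeddings. Divide the first $\lfloor r/2\rfloor$ blocks into quadruples. There are $M=n\lfloor r/2\rfloor\in[k/8,k/4]$ quadruples.

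Fix $0<t\le a\le1/4$. For $\omega\in\{0,1\}^M$, give the words of quadruple $j$ the values

$$\xi=(a+t\omega_j,\ a-t\omega_j,\ -a,\ -a).$$

For word $i$ in block $l$, set

$$U_\omega^i=\frac{\sqrt b}k(e_{2l-1}+\xi_ie_{2l}).$$

If $r$ is odd, the last block has $\xi_i=0$ and rows $\sqrt b\,e_r/k$.

Within a block, $(\Theta_\omega)_{ij}=b(1+\xi_i\xi_j)/k^2>0$, and all other entries vanish. The $\xi_i$ sum to zero in each block. Hence $\Theta_\omega$ is a probability matrix in which each of the $k$ words has frequency $1/k$.

To bound the condition number, take $F^i=\sqrt b(e_{2l-1}\pm e_{2l}/a)$, with signs $(+,+,-,-)$ in each quadruple. For odd $r$, take $F^i=\sqrt b\,e_r$ in the last block. Then $U_\omega^TF=I$, so $K(U_\omega)\le2\sqrt r/a$.

**Separation.** The first two rows of quadruple $j$ are at distance $2t\sqrt b\,\omega_j/k$, and rotations preserve this distance. By the triangle inequality,

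$$\ell(U_\omega,U_{\omega'})\ge\frac{2t\sqrt b}k|\omega-\omega'|_1.$$

**Divergence.** Let $\xi^0$ correspond to $\omega=0$, and put $\Delta_i=\xi_i-\xi_i^0$. Then $(\xi_i\xi_j-\xi_i^0\xi_j^0)^2\le8a^2(\Delta_i^2+\Delta_j^2)$ and $1+\xi_i^0\xi_j^0\ge3/4$. Summing within blocks,

$$\mathrm{KL}(\Theta_\omega\|\Theta_0)\le\chi^2(\Theta_\omega\|\Theta_0)\le\frac43\cdot\frac{16a^2}k\sum_i\Delta_i^2\le\frac{43a^2t^2|\omega|_1}k.$$

**Choice of parameters.** Suppose $N$ pairs are drawn from $\Theta_\omega$, and fix an integer $1\le h\le M/4$. Let $\omega$ range over $0$ and the packing of Lemma 7(a). Put

$$\gamma=\sqrt{\frac{k\log(k/h)}N},\qquad a=\min\Big\{\tfrac14,\max\{2\sqrt r/K,\sqrt\gamma\}\Big\},\qquad t=\min\{a,c\gamma/a\}.$$

Since $K\ge8\sqrt r$, every $U_\omega$ has condition number at most $K$. Since $at\le c\gamma$, Lemma 7(b) applies when $c$ is small. Also $t\ge c\min\{K\gamma/\sqrt r,\sqrt\gamma,1\}$. So every estimator has worst-case risk at least

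$$c\,\frac hk\min\{K\gamma,\sqrt{r\gamma},\sqrt r\}.\tag{7}$$

For the gold term, set $U_p=U_0$ and $U_g=U_\omega$, so that only the $N=N_g$ gold pairs are informative. Take $h=\lfloor s/2\rfloor$ and $n=\lceil2s/\lfloor r/2\rfloor\rceil$. At most $s$ rows change, $2s\le M\le5s/2$, and $k\le20s\le d$. Thus $h/k\asymp1$ and $\gamma\asymp\sqrt{s/N_g}$.

For the proxy term, set $U_p=U_g=U_\omega$ and $N=N_g+N_p$. Take $n=\lfloor d/(4b)\rfloor\ge5$ and $h=\lfloor M/4\rfloor$. Then $h/k\asymp1$ and $\gamma\asymp\sqrt{d/N}$. The larger of the two bounds (7) proves the theorem. □

In the gold construction we may instead use any multiple $k$ of $4b$ with $16s\le k\le d$. For finite $K$, as $N_g\to\infty$ we have $m_g\to s/k$. The bound (7) then has order $K\sqrt{s\,m_g\log(e/m_g)/N_g}$, which matches Theorem 3(b).

## D. Proof of Theorem 5

We first need an efficient low-rank fit in the norm $\|\cdot\|_G$.

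**Lemma 4.** *Suppose $\widehat\Theta=UU^T+E$ is symmetric, with $U\in\mathbb R^{d\times r}$ and $\|E\|_G\le\zeta$ for a known $\zeta>0$. With $\mathcal O(d^2\log d)$ eigendecompositions, one can find $V\in\mathbb R^{d\times r}$ with $\|VV^T-UU^T\|_G\le Cr\zeta$.*

*Proof.* Apply Lemma 2 with $\mathcal L=\mathbb R^d$ and $z=3\zeta/2$. After normalizing, it gives an unknown probability vector $w^*$ with

$$|x^TEx|\le12\zeta\sum_iw_i^*x_i^2\quad\text{for all }x.\tag{8}$$

Let $\theta=48(r+1)\zeta$. We maintain a probability vector $w$ with $w_i\ge1/(2d)$, initially uniform. Put $M=W^{-1/2}\widehat\Theta W^{-1/2}$.

Suppose first that $\lambda_{r+1}(M)\le\theta$ and $\lambda_d(M)\ge-\theta$. Keeping the positive eigenvalues among the top $r$ gives $V_0$ with $\|M-V_0V_0^T\|\le\theta$. Return $V=W^{1/2}V_0$. Every $X$ with unit rows has $\|W^{1/2}X\|_F=1$, so $\|\widehat\Theta-VV^T\|_G\le\theta$, which suffices.

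Otherwise, let $P$ project onto the top $r+1$ eigenvectors if $\lambda_{r+1}(M)>\theta$, and onto the bottom eigenvector if not. Its range contains a unit vector $x$ with $|x^TW^{-1/2}EW^{-1/2}x|>\theta$. In the first case, any unit $x$ in that range orthogonal to the columns of $W^{-1/2}U$ will do. By (8) and $x_i^2\le P_{ii}$, the probability vector

$$y_i=\frac{P_{ii}}{2\operatorname{tr}P}+\frac1{2d}$$

satisfies $\sum_iw_i^*y_i/w_i\ge2$.

Replace $w$ by $(1-\gamma)w+\gamma y$, with $\gamma=1/(8d^2)$. We have $|y_i/w_i-1|\le2d$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. So $\sum_iw_i^*\log w_i$ rises by at least $\gamma-4d^2\gamma^2=\gamma/2$. This sum starts at $-\log d$ and is never positive. Hence there are at most $16d^2\log d$ updates. □

*Proof.* (Theorem 5) Put $\varepsilon=\sqrt{s/N_g}+\sqrt{d/N_p}$. Write $x\lesssim y$ for $x\le CK^Cy$, and recall from (1) that $r\le K^2$.

If $\varepsilon>c_0K^{-C_0}$, return zero, which suffices by (1). Otherwise, a suitable choice of the universal constants $c_0,C_0$ makes each quantity bounded below by "$\lesssim\varepsilon$" at most $1/(32K)$.

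Split the gold passages into three independent groups of size $N=\lfloor N_g/3\rfloor$, with tables $\widehat\Theta^{(1)},\widehat\Theta^{(2)},\widehat\Theta^{(3)}$. We use Markov's inequality fewer than nine times, each with failure probability $0.01$. If any step fails to complete within its stated budget, the algorithm returns zero.

We will use the following fact:

$$\ell(V,U_g)\le1/(2K)\quad\Longrightarrow\quad K(V)\le2K.\tag{9}$$

To see it, align $U_g$ with $V$ and let $F$ attain $K(U_g)$. Then $\|V^TF-I\|\le1/2$, and $F(V^TF)^{-1}$ is feasible for $V$.

**Step 1: the proxy.** Apply Lemma 4 to $\widehat\Theta_p$ with $\zeta=C\sqrt{d/N_p}$, and call the result $B$. Use Lemma 3 and Proposition 1, and rotate $U_p$ and $U_g$ together. This gives $\eta:=\|B-U_p\|_{2,1}\lesssim\varepsilon$.

**Step 2: a rough gold estimate.** Let $\widehat\pi=\widehat\Theta^{(1)}\mathbf 1$ and $\tau=1/(64sK^4)$, and put

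$$S_1=\{i:\widehat\pi_i>\tau\text{ or }\|B^i\|>\tau\}.$$

Then $|S_1|\lesssim s$. Let $\Pi$ act as the identity on the coordinates in $S_1$. On the other coordinates, let it be the projection of Lemma 8 onto the column space of $B_{S_1^c}$. Since $\Pi B=B$, (1) gives

$$\|U_g-\Pi U_g\|_{2,1}\le(r+1)\Big(\eta+(1+K)s\tau+K\sqrt s\,\|\widehat\pi-\pi_g\|\Big)\le\frac1{8K}.$$

The last step uses $\mathbb E\|\widehat\pi-\pi_g\|^2\le1/N$.

For sign vectors $x$, the vectors $\Pi^Tx$ have sup norm at most $r$. They lie in a subspace of dimension $k\le|S_1|+r\lesssim s$, whose sup-norm unit ball has a $1/4$-net of size $9^k$. The supremum of a bilinear form over that ball is at most twice its maximum over the net. Hoeffding's inequality and (5) therefore give

$$\|\Pi(\widehat\Theta^{(2)}-\Theta_g)\Pi^T\|_G\lesssim\varepsilon.$$

Apply Lemma 4 to $\Pi\widehat\Theta^{(2)}\Pi^T$ with this bound, and call the result $V$. By (9) and Proposition 1, $\ell(V,\Pi U_g)\lesssim\varepsilon$. Hence $\ell(V,U_g)\le1/(4K)$.

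By (9), a second-order cone program finds $F$ with $V^TF=I$ and $\|F\|_{2,\infty}\le2K$. The unknown matrix $H=U_g^TF$ then has singular values in $[1/2,3/2]$.

**Step 3: regression on a random set of words.** Condition on the first two steps and form

$$X=\widehat\Theta^{(3)}F=U_gH+\Xi.$$

Here $\Xi=\sum_t\Xi_t$ is a sum of independent centered matrices with $\|\Xi_t\|_{2,1}\le4K/N$. In particular $\mathbb E\|\Xi\|_F^2\le16K^2/N$.

Put each word in a set $A$ independently with probability $p=1/(100s)$. Let $\Pi_A$ be the projection of Lemma 8 onto the column space of $B_A$, and choose $\widehat H$ with $B_A\widehat H=\Pi_AX_A$. With probability at least $0.99$, $A$ misses $J$. In that case

$$B_A(\widehat H-H)=\Pi_A(U_p-B)_AH+\Pi_A\Xi_A.\tag{10}$$

We bound the right side without conditioning on that event. Its first term has expected $\ell_{2,1}$ norm $\lesssim p\eta$. Given $A$, the second is a sum of independent centered vectors in a normed space of dimension at most $r^2$. By John's theorem, that norm is within a factor $r$ of a Euclidean norm. Thus

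$$\mathbb E\|\Pi_A\Xi_A\|_{2,1}^2\le r^4\sum_t\mathbb E\big[\|\Xi_t\|_{2,1}\|(\Xi_t)_A\|_{2,1}\big]\lesssim p/N.$$

To pass from $A$ to the other words, compute by linear programming

$$\rho_i=\max\{|B^ih|:\|B_{A\cup\{i\}}h\|_1\le1\}.$$

The value $\rho_i$ does not depend on whether $i\in A$. So by Lemma 8, $p\sum_i\mathbb E\rho_i=\mathbb E\sum_{i\in A}\rho_i\le r$. Markov's inequality gives $\sum_i\rho_i\lesssim s$, and the set $S_2=\{i:\rho_i>1/2\}$ has size $\lesssim s$.

For $i\notin S_2$ we have $|B^ih|\le2\rho_i\|B_Ah\|_1$ for all $h$. Hence $\|B^i(\widehat H-H)\|\le2\rho_i\|B_A(\widehat H-H)\|_{2,1}$. With $D=U_gH-B\widehat H$, equation (10) yields

$$\|D_{(S_2\cup J)^c}\|_{2,1}\lesssim\eta+s\big(p\eta+\sqrt{p/N}\big)\lesssim\varepsilon.$$

**Step 4: thresholding.** Let $S_3$ hold the $s$ largest rows of $X-B\widehat H=D+\Xi$ outside $S_2$, or all of them if fewer remain. Let $\widehat X$ equal $X$ on $S_2\cup S_3$ and $B\widehat H$ elsewhere.

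Each missed word $i\in J\setminus(S_2\cup S_3)$ can be matched to a distinct $i'\in S_3\setminus J$. For such a pair, $\|D^i\|\le\|D^{i'}\|+\|\Xi^i\|+\|\Xi^{i'}\|$. Therefore

$$\|\widehat X-U_gH\|_{2,1}\le\|D_{(S_2\cup J)^c}\|_{2,1}+2\sqrt{|S_2|+2s}\,\|\Xi\|_F\lesssim\varepsilon.$$

**Step 5: normalization.** Let $\Sigma$ be the symmetric part of $F^T\widehat X$, and return $\widehat U=\widehat X\Sigma^{-1/2}$.

Since $F^TU_gH=H^TH\succeq I/4$, we have $\|\Sigma-H^TH\|\lesssim\varepsilon$ and $\Sigma\succeq I/8$. The inverse square root is Lipschitz in operator norm on such matrices. Together with (1), this gives

$$\|\widehat U-U_gH(H^TH)^{-1/2}\|_{2,1}\lesssim\varepsilon.$$

The matrix $H(H^TH)^{-1/2}$ is orthogonal, which completes the proof. □

## E. Useful Lemmas

**Lemma 5.** *(Grothendieck's Identity) For unit vectors $x,y$ and a standard Gaussian vector $g$,*

$$\mathbb E[\operatorname{sgn}\langle g,x\rangle\operatorname{sgn}\langle g,y\rangle]=\tfrac2\pi\arcsin\langle x,y\rangle.$$

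*Proof.* This is Lemma 3.6.6 of Vershynin (2018). □

**Lemma 6.** *(Covering and Chaining)*

*(a) A class of indicators with VC dimension $V$ has covering number at most $(2/u)^{CV}$ in $L^2(\mu)$, for every probability measure $\mu$ and radius $0<u<1$.*

*(b) Let a centered process on a finite set have subgaussian increments in a pseudometric. Suppose it vanishes at a point within distance $\rho$ of all others. Then its expected maximum is at most $C\int_0^\rho\sqrt{\log\mathcal N(u)}\,du$.*

*Proof.* These are Theorems 8.3.18 and 8.1.3 of Vershynin (2018). □

**Lemma 7.** *(Packing and Testing)*

*(a) For integers $1\le h\le M/4$, there are $L\ge2$ vectors in $\{0,1\}^M$ with $h$ ones each, pairwise Hamming distance at least $h/2$, and $\log L\ge ch\log(M/h)$.*

*(b) Let $L+1\ge3$ parameters be pairwise $\rho$-separated in a pseudometric. Suppose their laws satisfy $\mathrm{KL}(P_j\|P_0)\le(\log L)/16$ for $1\le j\le L$. Then every estimator has expected error at least $c\rho$ at one of them.*

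*Proof.* These follow from Lemma 4.10 of Massart (2007) and Theorem 2.5 of Tsybakov (2009). □

**Lemma 8.** *(Auerbach) Let $\mathcal V\subseteq\mathbb R^d$ have dimension at most $r$. There is a projection onto $\mathcal V$ whose columns have $\ell_1$ norm at most $r$, and linear programming finds one. It multiplies $\ell_{2,1}$ norms by at most $r$. Moreover,*

$$\sum_i\max\{|z_i|:z\in\mathcal V,\ \|z\|_1\le1\}\le r.$$

*Proof.* The space $(\mathcal V,\|\cdot\|_1)$ has a basis of unit vectors $z^{(l)}$ whose coordinate functionals have norm one (Lindenstrauss & Tzafriri, 1977, Proposition 1.c.3). Extending these functionals by Hahn–Banach gives the projection. The constraints defining such a projection are polyhedral, and the $\ell_{2,1}$ bound is the triangle inequality. The last claim follows from $|z_i|\le\|z\|_1\sum_l|z_i^{(l)}|$. □
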